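\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, cite, xcolor, mdframed}
\mdfsetup{linecolor=white, backgroundcolor=gray!20}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill $\Box$\par\medskip}

\title{Persistent Jitter in Pattern Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
A swarm of $n$ robots, some of them pinned, can form a pattern by repeated local averaging. We ask how accurate the pattern is when the links fail independently at random, in both directions at once. The robots then keep moving forever, but they do not stray far. On any connected network, for any failure rate, the largest stationary error is $O(\sqrt{\log n}\,)$ times the longest edge of the pattern with high probability, as long as the self-weights are bounded below. This is tight for a path. Grids do better. For a fixed failure rate and weights bounded below, the error of a grid with pinned boundary is of order $(\log n)^{1/3}$ edge lengths in every fixed dimension $d\geq 3$, and $(\log n)^{1/3}(\log\log n)^{2/3+o(1)}$ in the plane. The proofs combine isoperimetry with two truncated relatives of the $s$-energy.
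\end{abstract}

\section{Introduction}

In the pattern-formation model of Chazelle and Karntikoon~\cite[\S4]{CK}, which extends a scheme of Sugihara and Suzuki~\cite{SS}, $n$ robots communicate over a connected undirected graph $G$. The robots of a nonempty set $R$ are {\em pinned} and the others are {\em free}. At each step, independently of everything else, an edge $e=(i,j)$ works with probability $p\in(0,1)$ and otherwise fails in both directions. We write $\xi_e(t)=\xi_{ij}(t)=1$ if it works at time $t$, and $0$ if not. A free robot moves according to
\begin{equation}\label{model}
x_i(t+1)= x_i(t)+ a_i\sum_{j:\,(i,j)\in G}\xi_{ij}(t)\bigl(x_j(t)-x_i(t)\bigr),
\end{equation}
where $0<a_i\leq 1/(\deg i+1)$. Let $\rho:=\min a_i$ be the smallest weight and $\sigma:=\min\,(1-a_i\deg i)\geq\rho$ the smallest self-weight of a free robot. The coordinates evolve separately, so we study one of them and take $x_i\in\mathbb{R}$. Edges between two pinned robots are ignored throughout.

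Without failures, the robots converge to the {\em pattern} $h$, the unique configuration that respects the pins and puts every free robot at the average of its neighbors. Its {\em mesh} is $\ell:=\max_{(i,j)\in G}|h_i-h_j|$. Chazelle and Karntikoon pin $R$ to a plane and bound the time the other robots need to approach it. For the coordinate normal to the plane, this is the case $\ell=0$. But what happens within the plane? Do the robots form the pattern?

If $\ell>0$, they never come to rest. Instead, $x(t)$ converges in distribution to $h+\ell z$ for a random vector $z$ that we call the {\em jitter} (\S\ref{relax}). The basic example is the {\em $d$-dimensional grid} $\{0,\ldots,M\}^d$ with its boundary pinned in place, so that $h_i$ is the first coordinate of $i$ and $\ell=1$. Here is our main result.

\begin{mdframed}
\begin{theorem}\label{grid}
Fix $d$, $p\in(0,1)$, and a positive lower bound on the weights. With probability tending to $1$ as $n\to\infty$, the jitter of the $d$-dimensional grid with $n$ robots satisfies
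$$
\max_i |z_i|=
\begin{cases}
\,\Theta\bigl((\log n)^{1/2}\bigr) & \text{if } d=1;\\
\,(\log n)^{1/3}(\log\log n)^{2/3+o(1)} & \text{if } d=2;\\
\,\Theta\bigl((\log n)^{1/3}\bigr) & \text{if } d\geq 3.
\end{cases}
$$
\end{theorem}
\end{mdframed}

For $d=2$, the upper bound is $O\bigl((\log n)^{1/3}(\log\log n)^{2/3}\bigr)$. The lower bound is smaller by a factor of order $\log\log\log n$, a gap that we leave open.

The upper bounds are not specific to grids. Let $\partial S$ be the set of edges with exactly one endpoint in $S$. For real $d\geq 1$ and $\kappa>0$, we call the network {\em $(d,\kappa)$-isoperimetric} if $|\partial S|\geq\kappa|S|^{1-1/d}$ for every nonempty set $S$ of free robots. The $d$-dimensional grid is $(d,1)$-isoperimetric~\cite{LW}.

\begin{mdframed}
\begin{theorem}\label{tail}
Let $h$ be any pattern with $\ell>0$ and let $i$ be any robot.

\smallskip\noindent
{\rm (a)} For every connected network, every $p\in(0,1)$, and every $K>0$,
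$$\Pr\bigl[\,|z_i|\geq K\,\bigr]\leq 2e^{-\sigma K^2/20}.$$

\noindent
{\rm (b)} If the network is $(d,\kappa)$-isoperimetric then, for $K\geq K_0$,
$$
\Pr\bigl[\,|z_i|\geq K\,\bigr]\leq
\begin{cases}
\,\exp(-cK^{d+1}) & \text{if } 1\leq d<2;\\
\,\exp(-cK^3/\log^2K) & \text{if } d=2;\\
\,\exp(-cK^3) & \text{if } d>2,
\end{cases}
$$
where $c,K_0>0$ depend only on $d,\kappa,p,\rho$.
\end{theorem}
\end{mdframed}

These bounds do not depend on $n$, and they measure the error in edge lengths, however large the pattern is. None of the exponents of $K$ or $\log K$ can be improved. In particular, the tail exponent rises with the dimension until $d=2$ and then stays at~$3$.

Perpetual fluctuation around a harmonic mean is known from gossip with stubborn agents. There, Acemoglu et al.~\cite{ACFO} express the first two moments through random walks, and Xing and Johansson~\cite{XJ} prove concentration for expected opinions over random graphs. The closest work is Sau's~\cite{Sau} on the averaging process of the torus. Using second moments, he proves a central limit theorem for spatial averages, with fluctuations smaller than usual by one factor of the mesh. The stabilizing effect of noise that conserves the center of mass has also been observed in nonequilibrium crystals~\cite{GCB}. By contrast, when each site draws its own weights, a tilted surface has unbounded variance in dimensions one and two~\cite{FF}. We know of no earlier Gaussian or lighter tail bound at the scale of the mesh for systems such as~(\ref{model}).

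In~\S\ref{energy}, we bound two relatives of the $s$-energy~\cite{Ch, CK}. The first truncates the Dirichlet inequality of~\cite[Lemma~2.2]{CK}, and the second relies on the curve of Lov\'asz and Simonovits~\cite{LS}. In~\S\ref{upper}, we prove Theorem~\ref{tail}. As in the study of rounding errors in load balancing~\cite{RSW, SaSu}, we write the error as a sum along a diffusion and charge its variance to a quadratic potential. The main new ingredient is Lemma~\ref{slabs}, which shows that a diffusion with many bottlenecks must have many steep edges. In~\S\ref{lower}, we exhibit the failures that produce large errors and complete the proof of Theorem~\ref{grid}.

\section{Energy Bounds for Pinned Systems}\label{energy}

Write~(\ref{model}) as $x(t+1)=P_tx(t)$. The matrix $P_t$ is stochastic, and its pinned rows are those of the identity. For a free robot, put $q_i=1/a_i$, so that $2\leq \deg i+1\leq q_i\leq 1/\rho$. Let $\langle u,v\rangle_q=\sum_{i\notin R}q_iu_iv_i$ and $q(S)=\sum_{i\in S}q_i$. A vector is {\em grounded} if it vanishes on $R$. For grounded $u$ and arbitrary $v$,
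\begin{equation}\label{green}
\langle u,P_tv-v\rangle_q=-\sum_{e=(i,j)}\xi_e(t)(u_i-u_j)(v_i-v_j).
\end{equation}
Thus $P_t$ is a self-adjoint operator on grounded vectors. The {\em mass} of a grounded vector $u\geq0$ is $\langle u,\mathbf{1}\rangle_q$. It cannot increase under $P_t$, as we see by putting the indicator of the free robots in the first argument of~(\ref{green}).

Fix a grounded $u(0)\geq0$ of mass $\theta$ and let $u(t+1)=P_tu(t)$. We drop $t$ from the notation when we can. Orient each edge $e=(i,j)$ so that $u_i\geq u_j$, and let $I_e=[u_j,u_i)$. For a {\em level} $\lambda>0$, the {\em level set} $S_\lambda=\{i: u_i>\lambda\}$ consists of free robots, and $e\in\partial S_\lambda$ if and only if $\lambda\in I_e$. By Markov's inequality,
\begin{equation}\label{markov}
2|S_\lambda|\leq q(S_\lambda)\leq\theta/\lambda.
\end{equation}
Let $o_\lambda$ be the number of working edges in $\partial S_\lambda$. We define
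$$
\mathcal{E}_2(L)=\sum_{t\geq0}\sum_e\xi_e\,\bigl|I_e\cap[0,L)\bigr|^2
\qquad\text{and}\qquad
\mathcal{E}_1(V)=\sum_{t\geq0}\int_{\lambda:\,q(S_\lambda)\leq V}o_\lambda^2\,d\lambda .
$$
With $V=\infty$ and $\min(o_\lambda,1)$ in place of $o_\lambda^2$, the second quantity would be the $1$-energy of~\cite{CK}. The next two lemmas hold for every sequence of failures.

\subsection{The quadratic energy}

\begin{lemma}\label{E2}
$\mathcal{E}_2(L)\leq\min(4L\theta,\theta^2)/\sigma$.
\end{lemma}
\proof
Let $\phi(s)=\int_0^s\min(\lambda,L)\,d\lambda$ and $\Phi(u)=\sum_{i\notin R}q_i\phi(u_i)$. Since $0\leq\phi''\leq1$,
$$
\phi(s)-\phi(\mu)-\phi'(\mu)(s-\mu)
\geq\int_\mu^s\bigl(\phi'(\lambda)-\phi'(\mu)\bigr)\phi''(\lambda)\,d\lambda
=\tfrac12\bigl(\phi'(s)-\phi'(\mu)\bigr)^2 .
$$
Put $v_j=\min(u_j,L)$, $\mu_i=(Pu)_i$, and $y_i=\phi'(\mu_i)$. The mass of the vector $\phi(u)$ does not increase under $P$; hence
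\begin{equation}\label{drop}
\begin{split}
\Phi(u)-\Phi(Pu)
&\geq\sum_{i\notin R}q_i\Bigl(\sum_jP_{ij}\phi(u_j)-\phi(\mu_i)\Bigr)\\
&\geq\frac12\sum_{i\notin R}\Bigl(q_iP_{ii}(v_i-y_i)^2+\sum_{j:\,(i,j)\in G}\xi_{ij}(v_j-y_i)^2\Bigr).
\end{split}
\end{equation}
We have $q_iP_{ii}\geq\sigma\deg i$ and $(v_i-y_i)^2+(v_j-y_i)^2\geq\frac12(v_i-v_j)^2$. Every edge has a free endpoint, so the drop is at least $\frac\sigma4\sum_e\xi_e|I_e\cap[0,L)|^2$. Summing over $t$ gives $\mathcal{E}_2(L)\leq4\Phi(u(0))/\sigma$. Finally, $\phi(s)\leq\min(Ls,s^2/2)$ and $u_i(0)\leq\theta/2$, so $\Phi(u(0))\leq\min(L\theta,\theta^2/4)$.
\proofend

\subsection{The cut energy}

\begin{lemma}\label{E1}
$\mathcal{E}_1(V)\leq2V\theta/\sigma$.
\end{lemma}
\proof
For real $m\geq0$, let
$$
\psi_m(u)=\max\bigl\{\langle f,u\rangle_q\,:\,0\leq f\leq\mathbf{1},\ \langle f,\mathbf{1}\rangle_q\leq m\bigr\},
\qquad \Psi(u)=\int_0^V\psi_m(u)\,dm .
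$$
The maximum is reached by serving the largest entries of $u$ first, so $\psi_m(u)=\int\min(m,q(S_\lambda))\,d\lambda=\int\psi_m(\mathbf{1}_{S_\lambda})\,d\lambda$. Since $\Psi$ is sublinear and $Pu=\int P\mathbf{1}_{S_\lambda}\,d\lambda$,
\begin{equation}\label{coarea}
\Psi(u)-\Psi(Pu)\geq\int_0^\infty\bigl(\Psi(\mathbf{1}_{S_\lambda})-\Psi(P\mathbf{1}_{S_\lambda})\bigr)\,d\lambda .
\end{equation}
Fix $S=S_\lambda$ and $o=o_\lambda$. The vector $P\mathbf{1}_S$ has entries in $[0,1]$ and mass at most $q(S)$. Therefore $\psi_m(P\mathbf{1}_S)\leq\psi_m(\mathbf{1}_S)$ for all $m$, and the integrand is nonnegative.

Let $v$ agree with $P\mathbf{1}_S$ on $S$ and vanish elsewhere. Its mass is $q(S)-o$. Outside $S$, the entries of $P\mathbf{1}_S$ are at most $1-\sigma$, so $P\mathbf{1}_S\leq(1-\sigma)\mathbf{1}+\sigma v$. For $q(S)-o\leq m\leq q(S)$, this gives
$$
\psi_m(\mathbf{1}_S)-\psi_m(P\mathbf{1}_S)\geq m-(1-\sigma)m-\sigma\bigl(q(S)-o\bigr)=\sigma\bigl(m-q(S)+o\bigr).
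$$
The integrand in~(\ref{coarea}) is thus at least $\sigma o^2/2$ whenever $q(S)\leq V$. We sum over $t$ and use $\Psi(u(0))\leq V\theta$.
\proofend

\subsection{Relaxation}\label{relax}

We now construct the jitter. With $L=\infty$ and $q_iP_{ii}\geq1$, inequality~(\ref{drop}) gives the pinned form of~\cite[Lemma~2.2]{CK}:
$$\|u\|_q^2-\|Pu\|_q^2\geq\frac12\sum_{i\notin R}\max_j\,\xi_{ij}(u_i-u_j)^2.$$
Follow a shortest path to $R$ from the robot with the largest $u_i$. By Cauchy-Schwarz, the right-hand side has expectation at least $p\|u\|_\infty^2/2n\geq p\rho\|u\|_q^2/2n^2$. Since $|Py|\leq P|y|$, any grounded $y$ satisfies
\begin{equation}\label{contract}
\E\|P_{T-1}\cdots P_0\,y\|_q^2\leq e^{-p\rho T/2n^2}\,\|y\|_q^2 .
\end{equation}
The error splits as
$$
x(T)-h=P_{T-1}\cdots P_0\bigl(x(0)-h\bigr)+\bigl(P_{T-1}\cdots P_0\,h-h\bigr).
$$
The first term is transient, and its maximum norm never grows. By~(\ref{contract}), if $x(0)\in[0,1]^n$, this norm falls below $\eps<1$ in expected time $O(n^2/p\rho)\log(n/\rho\eps)$. If $\ell=0$, the second term vanishes, so this routine estimate already lowers the factor $n^4/p^3\rho^2$ in~\cite[Theorem~4.1]{CK}.

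From now on, assume $\ell>0$ and rescale so that $\ell=1$. Reversing the order of the matrices, a standard device~\cite{DF}, shows that the second term is distributed as
\begin{equation}\label{series}
z(T):=P_0\cdots P_{T-1}h-h=\sum_{t<T}P_0\cdots P_{t-1}(P_th-h).
\end{equation}
The vector $P_th-h$ is grounded, bounded, and independent of the matrices before it. By~(\ref{contract}), the series converges almost surely to a limit $z$, and $x(T)$ tends to $h+z$ in distribution. We prove our upper bounds for every $z(T)$, so they apply as soon as the transient has died out. They pass to $z$ by Fatou's lemma.

The sequence $x(t)$ itself almost surely has no limit. Indeed, each edge is infinitely often the only working one, so a limit would take equal values at the two ends of every edge. It would then be the pattern, and the mesh would be zero.

\section{The Tail of the Jitter}\label{upper}

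Fix a free robot $i$ and $\theta>0$, and start the diffusion of~\S\ref{energy} from the point mass $u(0)=\theta a_i\mathbf{1}_{\{i\}}$. For an oriented edge $e$, let $h_e\in[-1,1]$ be the increment of $h$ along $e$. By~(\ref{series}), self-adjointness, and~(\ref{green}),
\begin{equation}\label{flux}
\theta z_i(T)=\sum_{t<T}\bigl\langle u(t),P_th-h\bigr\rangle_q=\sum_{t<T}\int_0^\infty\gamma_\lambda\,d\lambda,
\qquad\text{where}\quad \gamma_\lambda=\sum_{e\in\partial S_\lambda}\xi_eh_e .
\end{equation}
The edges of $\partial S_\lambda$ all point out of $S_\lambda$, and $h$ is harmonic on $S_\lambda$; hence $\sum_{e\in\partial S_\lambda}h_e=0$. At each level we may therefore use either one of the relations
\begin{equation}\label{choice}
\gamma_\lambda=\sum_{e\in\partial S_\lambda}(\xi_e-p)h_e
\qquad\text{or}\qquad
\gamma_\lambda\leq o_\lambda\leq o_\lambda^2 .
\end{equation}
Centered terms are handled by a standard exponential supermartingale. It matters that its correction involves only the working edges, because the energies count no others.

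\begin{lemma}\label{mart}
If each $\alpha_e(t)\in[-\frac12,\frac12]$ is determined by the failures before time $t$, then
$$\E\exp\sum_{t<T}\sum_e\bigl((\xi_e-p)\alpha_e-\xi_e\alpha_e^2\bigr)\leq1.$$
\end{lemma}
\proof
We have $e^{\alpha-\alpha^2}\leq1+\alpha$ for $\alpha\geq-\frac12$. Given the past, the edges contribute independent factors, each with expectation at most $e^{-p\alpha_e}(1+p\alpha_e)\leq1$.
\proofend

\subsection{Arbitrary networks}

We use the first relation in~(\ref{choice}) for $\lambda<1/2$ and the second for $\lambda\geq1/2$. Put $\alpha_e=h_e|I_e\cap[0,\frac12)|$. By~(\ref{markov}),
$$
\theta z_i(T)\leq\sum_{t<T}\sum_e\bigl((\xi_e-p)\alpha_e-\xi_e\alpha_e^2\bigr)+\mathcal{E}_2(1/2)+\mathcal{E}_1(2\theta).
$$
The same argument applies to $-h$. Lemmas~\ref{E2}, \ref{E1}, and~\ref{mart} give
\begin{equation}\label{gauss}
\E e^{\pm\theta z_i(T)}\leq e^{5\theta^2/\sigma}.
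\end{equation}
Markov's inequality with $\theta=\sigma K/10$ proves Theorem~\ref{tail}(a).
\proofend

\subsection{Cliffs and bottlenecks}

Assume now that the network is $(d,\kappa)$-isoperimetric. From here on, constants may depend on $d,\kappa,p,\rho$. Let $\theta=k^2$ with $k\geq1$, and fix a time $t$. Put $g_e=|I_e\cap[0,k)|$ and call $e$ a {\em cliff} if $g_e>1$. Let $B$ be the set of cliffs and write $\partial'S=\partial S\setminus B$. A cliff is costly either way: if it works it uses up quadratic energy, and it is unlikely to keep failing. Define
$$
\nu(m)=(m/k)^2\qquad\text{and}\qquad w(m)=\tfrac{\kappa}{4}\,\nu(m)^{1-1/d}.
$$
We sort the levels into four classes, which depend only on $u(t)$. A level $\lambda$ is
\begin{itemize}
\item {\em low} if $\lambda<1$;
\item {\em small} if $\lambda\geq1$ and $|S_\lambda|\leq k$;
\item {\em wide} if $\lambda\geq1$, $|S_\lambda|>k$, and $|\partial'S_\lambda|>w(|S_\lambda|)$;
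\item {\em narrow} if $\lambda\geq1$, $|S_\lambda|>k$, and $|\partial'S_\lambda|\leq w(|S_\lambda|)$.
\end{itemize}
By~(\ref{markov}), wide and narrow levels satisfy $\lambda<k$ and $|S_\lambda|\leq k^2/2$. The narrow levels are the bottlenecks of the diffusion, where the cut energy is of little use. We show that they cannot involve many edges unless there are many cliffs.

\begin{lemma}\label{slabs}
The narrow levels can be partitioned into nonempty groups $\Lambda_1,\ldots,\Lambda_r$ such that
$$
\sum_{s=1}^r|F_s|\,\nu(m_s)^{-1/d}=O(|B|),
\qquad\text{where}\quad F_s=\bigcup_{\lambda\in\Lambda_s}\partial'S_\lambda
\quad\text{and}\quad m_s=\min_{\lambda\in\Lambda_s}|S_\lambda|.
$$
\end{lemma}
\proof
The narrow level sets are nested, and each of them satisfies $1<\nu(|S|)\leq|S|/2$. Put $A_0=\emptyset$. For as long as possible, let $A_s$ be the smallest narrow level set such that $|A_s|-|A_{s-1}|\geq\nu(|A_s|)$. In particular, $A_1$ is the smallest narrow level set. Let $m_s=|A_s|$, and let $\Lambda_s$ consist of the narrow levels with $m_s\leq|S_\lambda|<m_{s+1}$, where $m_{r+1}=\infty$.

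Let $S$ be the largest level set of $\Lambda_s$. It was not chosen as $A_{s+1}$, so $|S|-m_s<\nu(|S|)\leq|S|/2$. This implies $|S|<2m_s$ and hence $|S\setminus A_s|<4\nu(m_s)$. An edge of $F_s$ either belongs to $\partial'A_s$ or has an endpoint in $S\setminus A_s$. The degrees of free robots are at most $1/\rho$, so
$$|F_s|\leq w(m_s)+4\nu(m_s)/\rho=O(\nu(m_s)).$$
The $s$-th term of the sum is therefore $O(w(m_s))$.

The slab $A_s\setminus A_{s-1}$ contains at least $\nu(m_s)$ robots, so its boundary has at least $4w(m_s)$ edges by isoperimetry. This boundary is contained in $\partial A_s\cup\partial A_{s-1}$, which has at most $2w(m_s)$ edges outside $B$. The slab is thus bordered by at least $2w(m_s)$ cliffs. The slabs are disjoint, so a cliff borders at most two of them; hence $\sum_sw(m_s)\leq|B|$.
\proofend

\subsection{Isoperimetric networks}

\begin{lemma}\label{mgf}
There is a constant $\eta>0$ such that, for all $k\geq1$, all $T$, and all robots $i$,
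$$
\log\E\exp\bigl(\pm\eta k^2z_i(T)\bigr)=O(H),
\qquad\text{where}\quad H=k^3\sum_{0\leq j\leq\log_2k}2^{j(2/d-1)}.
$$
\end{lemma}
\proof
Call a nonnegative quantity {\em cheap} if its sum over all times is $O(H)$ for every sequence of failures. For example, $\sum_e\xi_eg_e^2$ is cheap, since $\mathcal{E}_2(k)=O(k^3)$. Call a quantity {\em fair} if it has the form $\sum_e(\xi_e-p)\alpha_e$, where $\alpha_e$ depends only on $u(t)$ and $|\alpha_e|=O(\min(1,g_e))$. We bound $\int\gamma_\lambda\,d\lambda$ by a fair term plus a cheap one. A size $m\in(k,k^2/2]$ has {\em rank} $j$ if $2^jk<m\leq2^{j+1}k$; note that $0\leq j\leq\log_2k$.

\begin{enumerate}
\item
{\em Low levels.} By~(\ref{choice}), they contribute $\sum_e(\xi_e-p)h_e|I_e\cap[0,1)|$, which is fair.

\item
{\em Small levels.} We use $\gamma_\lambda\leq o_\lambda^2$. This is cheap because $\mathcal{E}_1(k/\rho)=O(k^3)$.

\item
{\em Cliffs.} At the remaining levels, $\gamma_\lambda$ is at most the number of working cliffs in $\partial S_\lambda$ plus $o'_\lambda:=\sum_{e\in\partial'S_\lambda}\xi_e$. These levels lie below $k$, so the cliffs contribute at most $\sum_{e\in B}\xi_eg_e\leq\sum_e\xi_eg_e^2$, which is cheap. It remains to integrate $o'_\lambda$.

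\item
{\em Wide levels.} With $w=w(|S_\lambda|)$, we have $2o'_\lambda\leq o_\lambda^2/pw+pw$ and $w<|\partial'S_\lambda|$; hence
$$
o'_\lambda\leq\frac{o_\lambda^2}{pw}-\sum_{e\in\partial'S_\lambda}(\xi_e-p).
$$
The second term integrates to a fair one, since an edge $e\notin B$ receives a coefficient of magnitude at most $g_e\leq1$. The first is cheap: by Lemma~\ref{E1}, the level sets whose size has rank $j$ contribute, over all times, at most
$$
\frac{\mathcal{E}_1(2^{j+1}k/\rho)}{p\,w(2^jk)}=O\Bigl(\frac{2^jk^3}{2^{2j(1-1/d)}}\Bigr)=O\bigl(k^32^{j(2/d-1)}\bigr).
$$

\item
{\em Narrow levels.} In the notation of Lemma~\ref{slabs}, the integral of $o'_\lambda$ equals $\sum_s\sum_{e\in F_s}\xi_eg_{e,s}$, where $g_{e,s}=|I_e\cap\Lambda_s|$. We split this sum at the thresholds $\tau_s=\nu(m_s)^{-1/d}$.

If $g_{e,s}\geq\tau_s$, we bound $g_{e,s}$ by $g_{e,s}^2/\tau_s$. When $m_s$ has rank $j$, we have $1/\tau_s\leq2^{2(j+1)/d}$ and, by~(\ref{markov}), $\Lambda_s\subseteq[0,2^{-j}k)$. The groups are disjoint, so the sum of $g_{e,s}^2$ over these $s$ is at most $|I_e\cap[0,2^{-j}k)|^2$. By Lemma~\ref{E2}, rank $j$ contributes, over all times, at most
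$$2^{2(j+1)/d}\,\mathcal{E}_2(2^{-j}k)=O\bigl(k^32^{j(2/d-1)}\bigr).$$
This part is cheap.

The terms with $g_{e,s}<\tau_s$ add up to $\sum_{e\notin B}\xi_ec_e$, where $0\leq c_e\leq g_e\leq1$. By Lemma~\ref{slabs}, $\sum_ec_e\leq\sum_s|F_s|\tau_s\leq C|B|$ for a constant $C$. Therefore
\begin{equation*}
\begin{split}
\sum_{e\notin B}\xi_ec_e&\leq\sum_{e\notin B}(\xi_e-p)c_e+Cp|B|\\
&=\sum_{e\notin B}(\xi_e-p)c_e-C\sum_{e\in B}(\xi_e-p)+C\sum_{e\in B}\xi_e .
\end{split}
\end{equation*}
Since $g_e>1$ on $B$, the first two sums are fair and the last is cheap.
\end{enumerate}

By~(\ref{flux}), we have shown that $k^2z_i(T)\leq\sum_{t<T}\sum_e(\xi_e-p)\alpha_e+O(H)$, where $|\eta\alpha_e|\leq\frac12\min(1,g_e)$ for a small enough constant $\eta$. The correction $\sum_t\sum_e\xi_e(\eta\alpha_e)^2$ is at most $\mathcal{E}_2(k)=O(H)$. We apply Lemma~\ref{mart} to the coefficients $\eta\alpha_e$, and then repeat the argument with $-h$.
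\proofend

For $k\geq2$, the quantity $H$ is $O(k^{2+2/d})$ if $d<2$, $O(k^3\log k)$ if $d=2$, and $O(k^3)$ if $d>2$. By Markov's inequality, $\Pr[\,|z_i|\geq K\,]\leq2\exp(-\eta k^2K+O(H))$. For a small constant $c$, we set $k$ equal to $cK^{d/2}$, $cK/\log K$, and $cK$, respectively. This proves Theorem~\ref{tail}(b).
\proofend

\section{The Jitter of a Grid}\label{lower}

The upper bounds of Theorem~\ref{grid} follow from Theorem~\ref{tail} and a union bound. For the lower bounds, let $K$ be large and let $i$ be a robot of the grid at distance at least $K^2$ from the pins. We displace $i$ by prescribing failures within distance $O(K)$ of it.

\subsection{Walls}

A {\em schedule} is a set $W$ of pairs $(e,t)$ with $t<T$. We also write $W$ for the event that $\xi_e(t)=0$ for all these pairs, which has probability $(1-p)^{|W|}$. Given $W$, the matrices $P_t$ remain independent. By~(\ref{series}), $\E[z_i(T)\,|\,W]$ is then the mean advance, along the first axis, of the following {\em walker}. It starts at $i$ and, when at $j$ at time $t$, crosses each incident edge $e$ such that $(e,t)\notin W$ with probability $pa_j$. Since $z_i(T)\leq T$, a mean advance of at least $4K$ implies
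\begin{equation}\label{cost}
\Pr[\,z_i(T)\geq2K\,]\geq(1-p)^{|W|}\,2K/T .
\end{equation}
Later steps rarely undo this gain. Indeed, $z-z(T)=P_0\cdots P_{T-1}z'$, where $z'$ is a copy of $z$ independent of the first $T$ steps. Given these steps, $z_i-z_i(T)$ is a convex combination of the entries of $z'$. By~(\ref{gauss}) and convexity,
\begin{equation}\label{rest}
\Pr\bigl[\,z_i\leq z_i(T)-K\,\big|\,P_0,\ldots,P_{T-1}\bigr]\leq e^{-\sigma K^2/20}.
\end{equation}

We {\em wall off} a set $D$ of free robots by making all of $\partial D$ fail. The walk in $D$ is then reversible, with stationary distribution $\pi=q/q(D)$ and holding probabilities at least $\sigma$. Its Dirichlet form is $p\,\mathcal{D}(f)/q(D)$, where $\mathcal{D}(f)$ is the sum of the squared increments of $f$ over the edges within $D$. Suppose that, for all $f$,
\begin{equation}\label{poincare}
\min_{y}\sum_{j\in D}(f_j-y)^2=O(k^2)\,\mathcal{D}(f).
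\end{equation}
Then the nontrivial eigenvalues of the walk are at most $e^{-c/k^2}$ in absolute value, for a constant $c>0$. Paths and rectangles with sides $O(k)$ satisfy~(\ref{poincare}), since their Laplacians have spectral gap $\Omega(1/k^2)$.

\subsection{The tube}

Let $D$ be the path of $k$ edges that starts at $i$ and follows the first axis in the positive direction. Wall it off for $T$ steps, and let $f_j$ be the expected final value of $h$ for a walker starting at $j\in D$. By the eigenvalue bound, $\mathcal{D}(f)\leq e^{-2cT/k^2}\mathcal{D}(h)=ke^{-2cT/k^2}$. By Cauchy-Schwarz, any two values of $f$ differ by at most $ke^{-cT/k^2}$.

The $\pi$-mean of $f$ equals that of $h$, which is at least $h_i+\rho k$ because $\pi_j\geq2\rho/(k+1)$. For a suitable $T=O(k^2)$, the mean advance $f_i-h_i$ is therefore at least $\rho k/2$. We take $k=\lceil8K/\rho\rceil$. The wall has two edges if $d=1$ and $O(k)$ edges otherwise, so $|W|=O(K^2)$ if $d=1$ and $|W|=O(K^3)$ if $d\geq2$.

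\subsection{The horn}

In the plane, a wide tube costs about as much to wall off as a thin one. We exploit this by pouring the walker into wider and wider tubes, removing the walls behind it as it goes. Place $i$ at the origin and, for a large integer $k$, set
$$
b=\lceil\log^2k\rceil,\qquad J=\lfloor\log k/\log b\rfloor,\qquad
Q_j=[\,jk,(j+1)k)\times[0,b^j)\quad(0\leq j\leq J).
$$
In stage $j=1,\ldots,J$, we wall off $D_j=Q_{j-1}\cup Q_j$. For a large constant $C$, the first stage lasts $\lceil Ck^2\log k\rceil$ steps and each later one $\lceil Ck^2\log b\rceil$. Since $b^J\leq k$, every wall has $O(k)$ edges. Thus $T=O(k^2\log k)$ and $|W|=O(k^3\log k)$.

We check~(\ref{poincare}) for $D_j$. It is the union of the rectangles $Q=Q_j$ and $Q'=[(j-1)k,(j+1)k)\times[0,b^{j-1})$, and half of $Q'$ lies in $Q$. Let $y,y'$ be the averages of $f$ over $Q,Q'$, and put $\Sigma=\sum_Q(f-y)^2+\sum_{Q'}(f-y')^2$, so that $\Sigma=O(k^2)\mathcal{D}(f)$. Summing $(y-y')^2\leq2(f-y)^2+2(f-y')^2$ over $Q\cap Q'$ gives $|Q'|(y-y')^2\leq4\Sigma$. Hence $\sum_{D_j}(f-y)^2\leq10\Sigma$, as required.

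\begin{lemma}\label{horn}
For $k$ large enough, the mean advance of the walker is at least $Jk/2$.
\end{lemma}
\proof
The walker {\em drops out} at the first stage $j$ that it ends outside $Q_j$. Let $\mu_j(v)$ be the probability that it ends stage $j$ at $v\in D_j$ without having dropped out earlier. Let $\pi_j$ be the stationary distribution on $D_j$. We claim that the density $\mu_j/\pi_j$ has variance at most $b^{-2}$ under $\pi_j$. Its mean is at most $1$, so its second moment is then at most $2$.

At the start of stage $1$, the density has second moment $q(D_1)/q_i=O(k^2)$. At the start of stage $j>1$, the measure is the restriction of $\mu_{j-1}$ to $Q_{j-1}$. By induction, its density with respect to $\pi_j$ has second moment at most $2q(D_j)/q(D_{j-1})=O(b)$. Each step multiplies the variance by at most $e^{-2c/k^2}$, so the claim holds if $C$ is large enough.

The walker thus drops out at stage $j$ with probability $\mu_j(Q_{j-1})\leq\pi_j(Q_{j-1})+1/b=O(1/b)$. If it never drops out, it advances by at least $Jk$. Suppose that it drops out at time $s$ and position $v$. Its advance so far is nonnegative. Its further mean advance is $\E[Y\,|\,W]$, where $Y=(P_s\cdots P_{T-1}h-h)_v$ is distributed as $z_v(T-s)$. By Jensen's inequality and Lemma~\ref{mgf},
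$$
\exp\bigl(-\eta k^2\,\E[Y\,|\,W]\bigr)\leq\frac{\E e^{-\eta k^2Y}}{(1-p)^{|W|}}\leq e^{O(k^3\log k)},
$$
so $\E[Y\,|\,W]\geq-O(k\log k)$. In all, the mean advance is at least
$$\bigl(1-O(J/b)\bigr)Jk-O(J/b)\,k\log k=(1-o(1))Jk.$$
\proofend

We obtain $Jk/2\geq4K$ for some $k=\Theta(K\log\log K/\log K)$. The horn then has length $O(K)$, with $T=O(K^2)$ and $|W|=O\bigl(K^3(\log\log K)^3/\log^2K\bigr)$. Applying~(\ref{cost}) and~(\ref{rest}) to the tube and the horn gives the following bounds.

\begin{mdframed}
\begin{theorem}\label{LB}
Let $K$ be large enough and let $i$ be a robot of the $d$-dimensional grid at distance at least $K^2$ from the pins. For some $T=O(K^2)$ independent of $i$, the events $z_i(T)\geq2K$ and $z_i\geq K$ both have probability at least $e^{-C\beta(K)}$, where $C$ depends only on $d,p,\rho$ and
$$
\beta(K)=
\begin{cases}
\,K^2 & \text{if } d=1;\\
\,K^3(\log\log K)^3/\log^2K & \text{if } d=2;\\
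\,K^3 & \text{if } d\geq3.
\end{cases}
$$
\end{theorem}
\end{mdframed}

This shows that the exponents in Theorem~\ref{tail} are optimal for $d=1$ and for all real $d\geq2$ (use the grid of dimension $\lceil d\rceil$). For $1<d<2$, take the strip $\{0,\ldots,k+2\}\times\{1,\ldots,w\}$ with $w=\lceil k^{d-1}\rceil$, all weights equal to $1/5$, and the first and last columns pinned in place. A set $S$ of free robots has a boundary edge in each row that it meets, and in each column that it meets without filling. If it fills no column, then $|\partial S|\geq|S|^{1/2}$. If it fills one, then $|\partial S|\geq w\geq\frac12|S|^{1-1/d}$, since $|S|\leq4k^d$. The strip is therefore $(d,\frac12)$-isoperimetric. Walling off all the free robots takes $2w$ edges, and the first coordinate of the walker then moves as in the tube. A robot in the first free column thus has jitter $\Omega(k)$ with probability at least $\exp(-O(k^{d+1}))$.

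\subsection{The worst robot}

Let $K$ be the largest integer such that $C\beta(K)\leq\frac13\log n$. Its order is $(\log n)^{1/2}$ if $d=1$, $(\log n)^{1/3}$ if $d\geq3$, and
$$(\log n)^{1/3}(\log\log n)^{2/3}/\log\log\log n$$
if $d=2$. In all cases $T=O(\log n)$. For large $n$, we can therefore choose at least $\sqrt n$ robots at distance more than $2T$ from one another and at least $K^2$ from the pins.

The variable $z_i(T)$ depends only on the edges within distance $T$ of $i$, so the events $z_i(T)\geq2K$ are independent for the chosen robots. By Theorem~\ref{LB}, each has probability at least $n^{-1/3}$, so one of them occurs with probability at least $1-\exp(-n^{1/6})$. The first robot for which this happens is determined by $P_0,\ldots,P_{T-1}$. By~(\ref{rest}), it satisfies $z_i\geq K$ with probability $1-o(1)$. This completes the proof of Theorem~\ref{grid}.
\proofend

\end{document}
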